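\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ip}{I_{\rm pred}}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Sharp asymptotics of predictive information\\ in a critical Langevin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords} predictive information $\cdot$ absorbing states $\cdot$ critical crossover

\begin{abstract}
We study the information between a past of duration $t$ and the future beyond a gap $s$ for the It\^o equation $\dot x=-x(x^2+\tau)+\sqrt2\sigma x^{\alpha/2}\eta$. We allow any $\alpha>2$ and any positive initial condition with finite moments of all real orders, and we drop no term of the equation. The information is found up to an error that vanishes as $t\to\infty$ and $\tau\to0$, at arbitrary relative rates and uniformly in the gap. At $\tau=0$ and a fixed gap, it grows as $\frac12\log t$ for $2<\alpha<8$, as $\frac12\log(t\log t)$ for $\alpha=8$, and as $\frac{\alpha-6}{4}\log t$ for $\alpha>8$. The additive constant is identified in each case. This corrects and extends the calculation of Tchernookov and Nemenman, who reported the prefactor $2(\alpha-1)/(\alpha-2)$ for $2<\alpha<4$.
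\end{abstract}

\section{Introduction}

A quantity that diverges at a phase transition is most useful when the law of its divergence is shared by many systems. Away from equilibrium such quantities are hard to find, since symmetry gives little guidance. Predictive information, the mutual information between the past and the future of a process \cite{BNT}, is a natural candidate. It requires no choice of observable, and it is unchanged by a change of coordinates. To judge it, one needs models in which its divergence is known precisely.

Tchernookov and Nemenman \cite{TN} proposed such a model: a cubic relaxation with a control parameter $\tau$, driven by noise of variance proportional to $x^\alpha$. They separated a past of duration $t$ from the future by a gap $s$. For $2<\alpha<4$, after dropping the cubic term, they obtained a leading order crossover formula, which at the critical point reads
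\begin{equation}\label{eq:TN}
\Ip\approx n\log\frac{t+s}{s},\qquad n=\frac{2(\alpha-1)}{\alpha-2}>3 .
\end{equation}
We know of no later calculation for this model.

Several neighboring problems are well understood. At $\tau=0$, a change of variables turns the model into a diffusion with a power law drift. Limit laws for such processes were studied by Lamperti \cite{Lam}, by Keller, Kersting and R\"osler \cite{KKR}, and by Menshikov and Wade \cite{MW}, and we claim no novelty for the limit laws that appear below at $\tau=0$. One-time entropies of the exactly solvable squared Bessel and Cox--Ingersoll--Ross processes are analyzed in Ref.~\cite{KMR}. A coefficient $\frac12$ in front of a logarithm is familiar for amplitude channels \cite{Shev}. These results do not determine the predictive information. Entropy is not continuous under convergence in law, a fixed gap is invisible in a scaling limit, and no explicit Green's function is available for the full model at general $\alpha$.

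Here we calculate predictive information for the full model and every $\alpha>2$, assuming that the initial condition is positive and has finite moments of all real orders. The error vanishes as $t\to\infty$ and $\tau\to0$ in any manner, uniformly in $s>0$ (Theorem~\ref{thm}). The logarithmic divergence predicted in Ref.~\cite{TN} is confirmed, but the prefactor in Eq.~(\ref{eq:TN}) is not. At $\tau=0$ and a fixed gap, the correct prefactor is
\[
\max\Big\{\frac12,\ \frac{\alpha-6}{4}\Big\},
\]
with a $\log\log t$ correction at $\alpha=8$. Thus it is the same for all $2<\alpha\le 8$. The proof avoids Green's functions. It combines semicontinuity of information with a calculation of the entropy carried by a single Gaussian coordinate of the noise.

\section{The model}

Fix $\alpha>2$ and $\sigma>0$, and consider the It\^o equation
\begin{equation}\label{eq:X}
dX_r=-X_r(X_r^2+\tau)\,dr-\sqrt2\,\sigma X_r^{\alpha/2}\,dB_r .
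\end{equation}
The sign of the Brownian motion $B$ is a convention. Throughout, $X_0>0$ is independent of $B$, its law does not depend on $\tau$, and
\begin{equation}\label{eq:init}
\E X_0^q<\infty\quad\text{for all real } q .
\end{equation}
Any deterministic $X_0>0$ is allowed. Logarithms are natural, and $h$ denotes differential entropy. With $T=t+s$, the predictive information is
\begin{equation}\label{eq:def}
\Ip(t,s)=I\big(X_{[0,t]};X_{[T,\infty)}\big)=I(X_t;X_T),
\end{equation}
where the second equality is the Markov property. We may apply an invertible map to the state, even a different one at each time.

The noise is additive in the coordinate $Y=\frac{\sqrt2}{\sigma(\alpha-2)}X^{1-\alpha/2}$:
\begin{equation}\label{eq:Y}
dY=b(Y)\,dr+dB,\qquad b(y)=\mu y+\frac{n-1}{2y}+gy^\gamma,\qquad
\mu=\frac{(\alpha-2)\tau}{2},\quad \gamma=\frac{\alpha-6}{\alpha-2}.
\end{equation}
Here $n=2(\alpha-1)/(\alpha-2)>2$, and the constant $g>0$ is defined by $gY^\gamma=X^{3-\alpha/2}/(\sqrt2\sigma)$. At $\alpha=4$ we have $\gamma=-1$ and $g=1/(2\sigma^2)$, so the last two terms of $b$ merge. We therefore set
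\[
\nu=n\quad(\alpha\ne4),\qquad \nu=3+\sigma^{-2}\quad(\alpha=4).
\]
We will use the functions
\[
v(r)=\frac{e^{2\mu r}-1}{2\mu},\quad \bar v(r)=e^{-2\mu r}v(r),\quad
u(r)=\frac{e^{2\tau r}-1}{2\tau},\quad \bar u(r)=e^{-2\tau r}u(r),\quad
\ell(r)=\min\{r,|\tau|^{-1}\},
\]
all of which equal $r$ at $\tau=0$. The first four are increasing and are bounded below by $c\,\ell(r)$. We always take $|\tau|\le\tau_0$. The positive constants $c,C$ and $\epsilon\le1$ depend only on $\alpha$, $\sigma$, $\tau_0$ and the law of $X_0$.

A \emph{critical sequence} is a sequence of parameters with $t_k\to\infty$, $\tau_k\to0$, and arbitrary $s_k>0$. We usually omit the index. Upper bounds derived from It\^o's formula are obtained by localization and Fatou's lemma.

Let $\rho$ be the Bessel process of dimension $\nu>2$ started at zero. It is the nonnegative strong solution of $d\rho=\frac{\nu-1}{2\rho}\,d\vartheta+d\hat B$, it is a Feller process, and for $\vartheta>0$ it is positive and $\rho_\vartheta/\sqrt\vartheta$ has the $\chi_\nu$ law \cite[Ch.~XI]{RY}. By a deterministic time change, the solution of
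\[
dR=\Big(\mu R+\frac{\nu-1}{2R}\Big)dr+dB,\qquad R_0=0,
\]
has the law of $e^{\mu r}\rho_{\bar v(r)}$. The drift of $R$ is at most $b$, so $Y\ge R$ by comparison. Hence $Y$ never reaches zero, and
\begin{equation}\label{eq:neg}
\E Y_r^{-q}\le C_q\,v(r)^{-q/2},\qquad 0<q<\nu,\quad r>0 .
\end{equation}
Since $b$ grows at most linearly at infinity, $Y$ does not explode, and $\E Y_r^2<\infty$.

\section{Continuity of predictive information}

We need a way to pass from limit laws to limits of entropies. We use one known fact: relative entropy is jointly lower semicontinuous under weak convergence of probability measures on a Polish space \cite{Pos}. In particular, mutual information is a lower semicontinuous function of the joint law.

\begin{lemma}\label{lem:sc}
Let $F_k\Rightarrow F$ be real random variables with $\sup_k\E|F_k|<\infty$.
\begin{enumerate}
\item[(a)] We have $\limsup h(F_k)\le h(F)$.
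\item[(b)] Suppose that $(F_k,G_k)\Rightarrow(F,G)$, with $G_k,G$ in a Polish space, that $h(F|G)>-\infty$, and that $\liminf h(F_k|G_k)\ge h(F|G)-\delta$. Then $\liminf h(F_k)\ge h(F)-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The entropy $h(F_k)$ equals $\E\log[\pi(1+F_k^2)]$ minus the relative entropy of $F_k$ with respect to the Cauchy law. The expectation converges by uniform integrability, which gives (a). For (b), write $h(F_k)=h(F_k|G_k)+I(F_k;G_k)$.
\end{proof}

To bound conditional entropies, we freeze all of the noise except one Gaussian coordinate, as in the stratification method \cite{DLS}. Formally, Eq.~(\ref{eq:stam}) below also follows from de Bruijn's identity and Stam's inequality \cite{Stam}. The proof given here needs no regularity of the density.

\begin{lemma}\label{lem:xi}
Let $0<t<T$ and $\int_t^T\E|b'(Y_r)|\,dr<\infty$. Let $\phi\ge0$ be bounded and supported in $[t,T]$, with $\int\phi^2=1$. Put $\xi=\int\phi\,dB$ and $\omega=(X_0,\,B-\xi\int_0^{\cdot}\phi)$. For almost every $\omega$, the solution exists for all $\xi\in\mathbb R$ and is nondecreasing in $\xi$. Further, $Y_T$ is continuously differentiable in $\xi$, and
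\begin{equation}\label{eq:der}
\partial_\xi Y_T=\int_t^T\phi(r)\,e^{\int_r^Tb'(Y)}\,dr,\qquad
h(Y_T|\omega)=\tfrac12\log(2\pi e)+\E\log\partial_\xi Y_T .
\end{equation}
Consequently,
\begin{equation}\label{eq:stam}
h(Y_T|Y_t)\ge\frac12\log\Big(2\pi e\int_t^Te^{2\int_r^T\E b'(Y)}\,dr\Big).
\end{equation}
The same holds for $R$ with its own drift.
\end{lemma}

\begin{proof}
The variable $\xi$ is standard normal and independent of $\omega$, and $Y_t$ is a function of $\omega$. Given $\omega$, Eq.~(\ref{eq:Y}) after time $t$ is a deterministic integral equation with a smooth drift and a forcing $\xi\phi$. Its solutions are ordered in $\xi$ because $\phi\ge0$. By Fubini's theorem, for almost every $\omega$ the solution is global and positive for almost every $\xi$. By the ordering, this is then true for every $\xi$.

The derivative $D_r=\partial_\xi Y_r$ solves $D'=b'(Y)D+\phi$ with $D_t=0$, which gives the first formula in Eq.~(\ref{eq:der}). The second is the change of variables formula for entropy. The logarithm is integrable, since it differs from $\log\int\phi$ by at most $\int_t^T|b'(Y)|$.

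The functional $f\mapsto\log\int\phi e^f$ is convex. By Jensen's inequality,
\[
h(Y_T|Y_t)\ge h(Y_T|\omega)\ge\tfrac12\log(2\pi e)+\log\int_t^T\phi(r)\,e^{\int_r^T\E b'(Y)}\,dr .
\]
Taking $\phi$ proportional to the exponential gives Eq.~(\ref{eq:stam}).
\end{proof}

\section{Solving the model}

The convenient coordinates depend on the strength of the noise. For $2<\alpha\le4$, we compare $Y$ with $R$. Given $T$, define
\[
\vartheta=\frac{\bar v(r)}{\bar v(T)}\in[0,1],\qquad
\hat Y_\vartheta=\frac{e^{-\mu r}Y_r}{\sqrt{\bar v(T)}},\qquad
\rho_\vartheta=\frac{e^{-\mu r}R_r}{\sqrt{\bar v(T)}},\qquad
\hat B_\vartheta=\int_0^r\frac{e^{-\mu r'}dB_{r'}}{\sqrt{\bar v(T)}} .
\]
Then $\hat B$ is a standard Brownian motion, and $\rho$ is the Bessel process that it drives. The past ends at
\begin{equation}\label{eq:theta}
\theta=\frac{\bar v(t)}{\bar v(T)}=1-\frac{v(s)}{v(T)} .
\end{equation}
The following estimates are proved in Appendix~\ref{app:A}.

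\begin{lemma}\label{lem:strong}
Let $2<\alpha\le4$, and let $\tau_0$ be arbitrary.
\begin{enumerate}
\item[(a)] The quantity $\sup_\vartheta\E(\hat Y_\vartheta-\rho_\vartheta)^2$ is at most $C$ for $T\ge1$, and it tends to zero along critical sequences.
\item[(b)] For $0<\vartheta<1$,
\[
0\le\tfrac12\log\big(2\pi e(1-\vartheta)\big)-h(\hat Y_1|\hat Y_\vartheta)\le C(1-\vartheta),
\]
and the same holds with $\rho$ in place of $\hat Y$.
\end{enumerate}
\end{lemma}

For $\alpha>4$, the cubic term dominates the noise. As in Refs.~\cite{KKR,MW}, we use the coordinate in which the noiseless critical motion is uniform. Let
\[
U=\frac1{2X^2},\qquad a=\frac{\alpha-6}{4}>-\frac12,\qquad \kappa=2^{1/2-a}\sigma .
\]
Then $Y=U^{1+a}/(\kappa(1+a))$ and $gY^\gamma=U^a/\kappa$, and It\^o's formula gives
\begin{equation}\label{eq:U}
dU=\big(1+2\tau U+\tfrac34\kappa^2U^{-1-2a}\big)dr+\kappa U^{-a}dB .
\end{equation}
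The noiseless solution started at zero is $u(r)$. We measure deviations from it by
\[
V_r=\frac{U_r}{u(r)},\qquad Z_r=\frac{e^{-2\tau r}\big(U_r-u(r)\big)}{\kappa},
\]
so that
\begin{equation}\label{eq:Z}
dZ=\tfrac34\kappa\, e^{-2\tau r}U^{-1-2a}\,dr+\frac{V_r^{-a}}{A(r)}\,dB,\qquad A(r)=e^{2\tau r}u(r)^a .
\end{equation}
We also define
\begin{equation}\label{eq:Q}
Q(r_1,r_2)=\int_{r_1}^{r_2}\frac{dr}{A(r)^2},\qquad
\Lambda_r=b'(Y_r)-\frac{A'(r)}{A(r)}=\frac{a\,(V_r^{-1}-1)}{u(r)}-\frac{n-1}{2Y_r^2}.
\end{equation}
The last equality uses $A'/A=\mu+a/u$ and $g\gamma Y^{\gamma-1}=a/U$. Appendix~\ref{app:B} establishes the next lemma.

\begin{lemma}\label{lem:weak}
Let $\alpha>4$, $p=2a+\frac94$, and $\tau_-=\max\{-\tau,0\}$. If $\tau_0$ is small enough, then for $r\ge1$ and $1\le r_1<r_2$:
\begin{enumerate}
\item[(a)] $\E V_r+\E V_r^{-p}\le C$;
\item[(b)] $\E|Z_1|\le C$ and $\E|Z_{r_2}-Z_{r_1}|\le CQ(r_1,r_2)^{1/2}$, and the drift part of this increment has mean at most $C\ell(r_1)^{-1/2-a}Q(r_1,r_2)^{1/2}$;
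\item[(c)] $\E|V_r-1|\le C\ell(r)^{-\epsilon}$;
\item[(d)] $\E|\Lambda_r|\le C(r^{-1-\epsilon}+\tau_-^{1+\epsilon})$.
\end{enumerate}
\end{lemma}

Since $-1<2a<p$, part (a) makes $V_r^{-2a}$ and $\log V_r$ uniformly integrable. Together with (c), this gives
\begin{equation}\label{eq:V}
\sup_{r\ge t}\big(\E|V_r^{-a}-1|^2+\E|\log V_r|\big)\to0
\end{equation}
along critical sequences. We can now show that late increments of $Z$ are Gaussian in the sense of entropy, however long or short the gap is.

\begin{lemma}\label{lem:inc}
Let $\alpha>4$. Along every critical sequence,
\[
\E\Big|Z_T-Z_t-\int_t^T\frac{dB}{A}\Big|=o\big(Q(t,T)^{1/2}\big),\qquad
h(Z_T|Z_t)=\tfrac12\log\big(2\pi e\,Q(t,T)\big)+o(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:weak}(b), the It\^o isometry, and Eq.~(\ref{eq:V}). Since $h(Z_T|Z_t)\le h(Z_T-Z_t)$, the upper bound in the second claim follows from Lemma~\ref{lem:sc}(a), applied to $(Z_T-Z_t)/Q(t,T)^{1/2}$.

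For the lower bound, note that $dZ_T/dY_T=V_T^{-a}/A(T)$. Write $\lambda(r)=\E|\Lambda_r|$. We use Eq.~(\ref{eq:stam}), and then Jensen's inequality for the probability density $A^{-2}/Q(t,T)$ on $[t,T]$:
\begin{align*}
h(Z_T|Z_t)+a\,\E\log V_T&\ge\frac12\log\Big(2\pi e\int_t^TA(r)^{-2}e^{-2\int_r^T\lambda}\,dr\Big)\\
&\ge\frac12\log\big(2\pi e\,Q(t,T)\big)-\int_t^T\lambda(r)\frac{Q(t,r)}{Q(t,T)}\,dr .
\end{align*}
The term $r^{-1-\epsilon}$ in Lemma~\ref{lem:weak}(d) contributes $O(t^{-\epsilon})$ to the last integral. The other term is present only for $\tau<0$. In that case $c\le u\le1/|\tau|$ on $[1,\infty)$, so
\[
\frac{Q(t,r)}{Q(t,T)}\le\min\big\{1,\ C|\tau|^{-2|a|}e^{-4|\tau|(T-r)}\big\}.
\]
The integral of this bound over $r\le T$ is $O(|\tau|^{-1}\log|\tau|^{-1})$. Multiplied by $|\tau|^{1+\epsilon}$, it tends to zero. Finally, $\E\log V_T\to0$ by Eq.~(\ref{eq:V}).
\end{proof}

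For $\alpha>8$, that is $a>\frac12$, the variance $Q(1,\infty)$ is finite at the critical point, and early fluctuations are never washed out. Appendix~\ref{app:C} proves the following.

\begin{lemma}\label{lem:W}
Let $\alpha>8$. At $\tau=0$, the limit
\begin{equation}\label{eq:W}
W=\lim_{r\to\infty}\frac1\kappa\Big(\frac1{2X_r^2}-r\Big)
\end{equation}
exists almost surely and in $L^1$, and $h(W)$ is finite. Consider a critical sequence of processes driven by this same pair $(X_0,B)$, and put $L=\ell(t)$. Then $Z_L$ is bounded in $L^1$, and $Z_L\to W$ in probability. If also $Q(L,T)\to0$, then $h(Z_T)\to h(W)$.
\end{lemma}

\section{Predictive information near the transition}

For $0\le\vartheta<1$, let $K_\nu(\vartheta)=I(\rho_\vartheta;\rho_1)$ be the two-time information of the Bessel process. Lemma~\ref{lem:strong}(b) and the entropy of the $\chi_\nu$ law give
\begin{equation}\label{eq:K}
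K_\nu(\vartheta)=\frac12\log\frac1{1-\vartheta}+c_\nu+O(1-\vartheta),\qquad
c_\nu=\log\frac{\Gamma(\nu/2)}{2\sqrt\pi}+\frac{\nu-1}2\Big[1-\psi\Big(\frac\nu2\Big)\Big],
\end{equation}
where $\psi$ is the digamma function. We can now state the main result.

\begin{theorem}\label{thm}
Consider Eq.~(\ref{eq:X}) with fixed $\alpha>2$ and $\sigma>0$, and a fixed initial law satisfying Eq.~(\ref{eq:init}). Let $T=t+s$ and $L=\min\{t,|\tau|^{-1}\}$. Define $\theta$, $Q$ and $W$ by Eqs.~(\ref{eq:theta}), (\ref{eq:Q}) and (\ref{eq:W}), and let $N$ be standard normal and independent of $W$. As $t\to\infty$ and $\tau\to0$, at any relative rates and uniformly in $s>0$,
\begin{equation}\label{eq:main}
\Ip(t,s)=o(1)+
\begin{cases}
K_\nu(\theta), & 2<\alpha\le4,\\[4pt]
\dfrac12\log\dfrac{Q(1,T)}{Q(t,T)}, & 4<\alpha\le8,\\[10pt]
h\big(W+Q(L,T)^{1/2}N\big)-\dfrac12\log\big(2\pi e\,Q(t,T)\big), & \alpha>8 .
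\end{cases}
\end{equation}
In addition, if $2<\alpha\le4$, then for every $\tau_0$ there is a $C$ such that
\begin{equation}\label{eq:global}
\Big|\Ip(t,s)-\frac12\log\frac{v(t+s)}{v(s)}\Big|\le C\qquad\text{for all } t\ge1,\ s>0,\ |\tau|\le\tau_0 .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to prove Eq.~(\ref{eq:main}) along an arbitrary critical sequence, and we may pass to subsequences.

\emph{The case $2<\alpha\le4$.} Put $J(\vartheta)=h(\hat Y_1)-h(\hat Y_1|\hat Y_\vartheta)$, so that $\Ip=J(\theta)$. For $T\ge1$, Lemma~\ref{lem:strong} gives
\[
-C\le h(\hat Y_1|\hat Y_{1/2})\le h(\hat Y_1)\le\tfrac12\log(2\pi e\,\E\hat Y_1^2)\le C .
\]
Together with Lemma~\ref{lem:strong}(b) and Eq.~(\ref{eq:theta}), this proves Eq.~(\ref{eq:global}).

Realize all processes of the critical sequence with the same $(X_0,\hat B)$, and let $\mathcal G_\vartheta$ be the filtration of this pair. Then $\rho$ is the same for all of them. For fixed $\delta\in(0,1)$, Lemma~\ref{lem:strong} shows that $(\hat Y_1,\hat Y_{1-\delta})\to(\rho_1,\rho_{1-\delta})$ in $L^2$ and that $h(\hat Y_1|\hat Y_{1-\delta})\ge h(\rho_1|\rho_{1-\delta})-C\delta$. Applying Lemma~\ref{lem:sc} and letting $\delta\to0$, we get $h(\hat Y_1)\to h(\rho_1)$. Hence, uniformly in $\vartheta\in(0,1)$,
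\begin{equation}\label{eq:JK}
|J(\vartheta)-K_\nu(\vartheta)|\le C(1-\vartheta)+o(1).
\end{equation}
This settles sequences with $\theta\to1$.

Now suppose that $\theta\to\theta_*\in[0,1)$. Lower semicontinuity gives $\liminf J(\theta)\ge K_\nu(\theta_*)$. For the opposite bound, fix $0<\delta<1-\theta_*$. By the Markov property and the chain rule,
\[
J(1-\delta)-J(\theta)=I(\hat Y_{1-\delta};\hat Y_1\,|\,\hat Y_\theta).
\]
The right side is the expected mutual information of the conditional law of $(\hat Y_{1-\delta},\hat Y_1)$ given $\mathcal G_\theta$. By Lemma~\ref{lem:strong}(a), the expected Wasserstein distance between this law and that of $(\rho_{1-\delta},\rho_1)$ given $\mathcal G_\theta$ tends to zero. Along a subsequence, the distance tends to zero almost surely. By path continuity and the Feller property, the latter law converges weakly, almost surely, to the law of $(\rho_{1-\delta},\rho_1)$ given $\mathcal G_{\theta_*}$. Lower semicontinuity and Fatou's lemma now give
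\[
\liminf\,[J(1-\delta)-J(\theta)]\ge K_\nu(1-\delta)-K_\nu(\theta_*).
\]
With Eq.~(\ref{eq:JK}) at $\vartheta=1-\delta$, this yields $\limsup J(\theta)\le K_\nu(\theta_*)+C\delta$. Thus $J(\theta)\to K_\nu(\theta_*)$. The same argument with $\rho$ in place of $\hat Y$ shows that $K_\nu(\theta)\to K_\nu(\theta_*)$, which completes this case.

\emph{The case $4<\alpha\le8$.} For every $\alpha>4$ we have $\Ip=h(Z_T)-h(Z_T|Z_t)$, and Lemma~\ref{lem:inc} gives the second term. It remains to find $h(Z_T)$.

On $[1,L]$, the function $A(r)$ is comparable to $r^a$. Since $a\le\frac12$, it follows that $Q(1,L)\to\infty$. Choose $t_1<L$ with $Q(1,t_1)=Q(1,L)^{1/2}$. Then $t_1\to\infty$ and $Q(t_1,T)/Q(1,T)\to1$. Also $\E|Z_{t_1}|=o(Q(1,T)^{1/2})$ by Lemma~\ref{lem:weak}(b). Lemma~\ref{lem:inc} on $[t_1,T]$ shows that $Z_T/Q(1,T)^{1/2}$ is bounded in $L^1$ and converges in law to $N$. It also shows that
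\[
h(Z_T)\ge h(Z_T|Z_{t_1})=\tfrac12\log\big(2\pi e\,Q(1,T)\big)+o(1).
\]
Lemma~\ref{lem:sc}(a) gives the matching upper bound.

\emph{The case $\alpha>8$.} Put $q=Q(L,T)$, and assume that $q\to q_*\in[0,\infty]$. We must show that $h(Z_T)-h(W+\sqrt qN)\to0$.

If $q_*=0$, then $h(Z_T)\to h(W)$ by Lemma~\ref{lem:W}. Also $h(W+\sqrt qN)\to h(W)$: the lower bound follows by conditioning on $N$, and the upper bound is Lemma~\ref{lem:sc}(a).

If $q_*>0$, let $G=W/\sqrt{q_*}$, which is zero for $q_*=\infty$. The integral $\int_L^TdB/A$ is independent of $Z_L$. Lemma~\ref{lem:W}, and Lemma~\ref{lem:inc} on $[L,T]$, therefore give
\[
q^{-1/2}(Z_T,Z_L)\Rightarrow(G+N,G),\qquad h(q^{-1/2}Z_T|Z_L)\to h(N)=h(G+N|G),
\]
with bounded first moments. By Lemma~\ref{lem:sc}, $h(q^{-1/2}Z_T)\to h(G+N)$. The same lemma, applied to $(q^{-1/2}W+N,\,q^{-1/2}W)$, gives $h(q^{-1/2}W+N)\to h(G+N)$. Subtracting the two limits finishes the proof.
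\end{proof}

At a fixed gap, the theorem takes a simple form.

\begin{corollary}\label{cor}
Keep the assumptions of Theorem~\ref{thm}, and fix $s>0$.
\begin{enumerate}
\item[(a)] At $\tau=0$, as $t\to\infty$,
\[
\Ip(t,s)=o(1)+
\begin{cases}
\frac12\log(t/s)+c_\nu, & 2<\alpha\le4,\\[3pt]
\frac12\log(t/s)+\frac12\log\frac{2}{8-\alpha}, & 4<\alpha<8,\\[3pt]
\frac12\log(t/s)+\frac12\log\log t, & \alpha=8,\\[3pt]
\frac{\alpha-6}4\log t+h(W)-\frac12\log(2\pi es), & \alpha>8 .
\end{cases}
\]
\item[(b)] For each sufficiently small $\tau>0$, $\Ip(t,s)=\frac12(\alpha-2)\tau t+O(1)$ as $t\to\infty$.
\item[(c)] As $\tau\uparrow0$, both $\limsup_{t\to\infty}\Ip$ and $\liminf_{t\to\infty}\Ip$ equal
\[
\frac12\log\frac1{(\alpha-2)|\tau|s}+c_\nu+o(1)\quad(2<\alpha\le4),\qquad
\frac12\log\frac1{4|\tau|s}+o(1)\quad(\alpha>4).
\]
\item[(d)] For $\alpha>8$, $\Ip(|\tau|^{-1},s)=\frac{\alpha-6}4\log|\tau|^{-1}+O(1)$ as $\tau\uparrow0$.
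\end{enumerate}
\end{corollary}

\begin{proof}
At $\tau=0$ we have $1-\theta=s/T$, $Q(t,T)\sim st^{-2a}$, and $Q(1,T)=\int_1^Tr^{-2a}dr$, where $1-2a=(8-\alpha)/2$. With Eq.~(\ref{eq:K}), this gives (a).

For fixed $\tau>0$, both $1-\theta$ and $Q(t,T)$ are of order $e^{-2\mu t}$, while $Q(1,\infty)<\infty$. The error in Eq.~(\ref{eq:main}) is at most one when $t$ is large and $|\tau|$ is small. This gives (b).

For fixed $\tau<0$ and $t\to\infty$, we have $1-\theta\to1-e^{-(\alpha-2)|\tau|s}$. For each fixed $r$, also $Q(r,T)\to\infty$ and $Q(t,T)/Q(r,T)\to1-e^{-4|\tau|s}$. As shown above, $h(W+\sqrt qN)-\frac12\log(2\pi eq)\to0$ when $q\to\infty$. This gives (c).

Finally, at $t=1/|\tau|$ we have $L=t$, and $Q(t,T)$ is of order $|\tau|^{2a}$. This gives (d).
\end{proof}

The factor $2/(8-\alpha)$ in (a) offers an independent check. For $4<\alpha<6$, it is the limiting variance in the central limit theorem of Ref.~\cite[Theorem 2.5]{MW} for discrete time processes with drift proportional to $y^\gamma$ and unit noise.

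It is worth locating the discrepancy with Eq.~(\ref{eq:TN}), although the proofs do not rely on this. The neglect of the cubic term is not the cause. Indeed, our case $\alpha=4$ is exactly the truncated equation of Ref.~\cite{TN}, in an arbitrary dimension $\nu>3$. Equation (34) of that paper writes the information as an explicit term and two averages, and the averages are then treated as bounded. At $\tau=0$ the explicit term is $\frac n2\log(T/s)$, and its factor $\frac12$ is lost in Eq.~(35) there. More importantly, the first average contains
\[
\log\int_{-1}^1(1-z^2)^{(n-3)/2}e^{-M(1-z)}\,dz=-\frac{n-1}2\log M+O(1),\qquad M\to\infty,
\]
with $M$ proportional to $Y_tY_T/s$. Since $M$ is typically of order $t/s$, this term reduces the prefactor from $\frac n2$ to $\frac12$.

\section{Discussion}

Our results support the proposal of Ref.~\cite{TN} that predictive information detects this transition. For every $\alpha>2$, a fixed gap, and small $|\tau|$, the information stays bounded as $t\to\infty$ for $\tau<0$, grows logarithmically for $\tau=0$, and grows linearly for $\tau>0$. For $2<\alpha\le8$, the critical prefactor is more universal than Eq.~(\ref{eq:TN}) suggests. It is $\frac12$, the value contributed by one real parameter in a regular learning problem \cite{BNT}.

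There are two thresholds in the noise exponent. At $\alpha=4$, the crossover function changes from a Bessel form to a Gaussian one, while the prefactor stays the same. Above $\alpha=8$, the process keeps a permanent record $W$ of its early history, and the prefactor starts to grow. In this regime the crossover is not monotone. By Corollary~\ref{cor}(c) and (d), for small $\tau<0$ the information at time $1/|\tau|$ exceeds its late time level by $\frac{\alpha-8}4\log|\tau|^{-1}+O(1)$.

Some questions remain. We have not treated $\alpha\le2$, and for $\alpha>4$ our estimates require small $|\tau|$. We give no rate for the error in Eq.~(\ref{eq:main}), and we have no closed form for $h(W)$.

\appendix

\section{Comparing with the Bessel process}\label{app:A}

Here we prove Lemma~\ref{lem:strong}. First let $\alpha<4$, so that $\gamma<-1$. For $q>0$, the generator of $Y$ maps $y^{-q}$ to
\[
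-q\mu y^{-q}+\tfrac q2(q+2-n)y^{-q-2}-qg\,y^{-q-1+\gamma}\le C_q-y^{-q},
\]
since the last term on the left dominates as $y\to0$. It\^o's formula for $e^rY_r^{-q}$, together with Eq.~(\ref{eq:init}), gives $\sup_r\E Y_r^{-q}\le C_q$.

Fix $q_0\in(2,\nu)$. For $q>2$, write $Y^{-q}=Y^{-2}Y^{-(q-2)}$, and apply H\"older's inequality with exponent $q_0/2$ on the first factor. Equation~(\ref{eq:neg}) and the uniform bound just proved give $\E Y_r^{-q}\le C_q/v(r)$. For $q\le2$ we use Eq.~(\ref{eq:neg}) directly. In particular,
\[
\E Y_r^{\gamma-1}\le C/v(r),\qquad \E Y_r^{1+\gamma}\le C\min\{1,v(r)^{-\epsilon}\}.
\]
At $\alpha=4$, the first of these bounds is Eq.~(\ref{eq:neg}) with $q=2$. Thus, for all $2<\alpha\le4$,
\begin{equation}\label{eq:bprime}
b'\le\mu,\qquad \E\,[\mu-b'(Y_r)]\le C/v(r).
\end{equation}

\emph{Part (a).} Since $Y\ge R\ge0$, we have $(Y-R)^2\le Y^2-R^2$. Further, $e^{-2\mu r}\E R_r^2=\nu\bar v(r)$. It\^o's formula for $e^{-2\mu r}Y_r^2$ therefore gives
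\[
e^{-2\mu r}\E(Y_r-R_r)^2\le\E Y_0^2+2g\,\mathbf 1_{\alpha<4}\int_0^re^{-2\mu r'}\E Y_{r'}^{1+\gamma}\,dr' .
\]
Splitting the integral at any $r_0>0$, we find
\[
\sup_\vartheta\E(\hat Y_\vartheta-\rho_\vartheta)^2\le C\,\frac{1+\bar v(r_0)}{\bar v(T)}+Cv(r_0)^{-\epsilon}.
\]
The choice $r_0=1$ gives the uniform bound. Along a critical sequence, $\bar v(T)\to\infty$, while $v(r_0)$ and $\bar v(r_0)$ tend to $r_0$. The upper limit is thus at most $Cr_0^{-\epsilon}$, and $r_0$ is arbitrary.

\emph{Part (b).} Let $r_1$ be the time corresponding to $\vartheta$. Then $v(T-r_1)=(1-\vartheta)v(T)$ and $\hat Y_1=Y_T/\sqrt{v(T)}$. Continue the process from $Y_{r_1}$ in two copies $Y$ and $\tilde Y$ with independent noises. Since $b'\le\mu$, the drift of $(Y-\tilde Y)^2$ is at most $2\mu(Y-\tilde Y)^2+2$. Hence
\[
\E\operatorname{Var}(Y_T|Y_{r_1})=\tfrac12\E(Y_T-\tilde Y_T)^2\le v(T-r_1).
\]
The Gaussian maximizes entropy at a given variance. With Jensen's inequality, this proves the first inequality in (b).

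For the second, note that $(\log\bar v)'=1/v$, and take $C\ge1$ in Eq.~(\ref{eq:bprime}). Then
\[
\frac1{v(T)}\int_{r_1}^Te^{2\int_r^T\E b'(Y)}dr
\ge\int_{r_1}^T\frac{e^{-2\mu r}}{\bar v(T)}\Big(\frac{\bar v(r)}{\bar v(T)}\Big)^{2C}dr
=\int_\vartheta^1z^{2C}dz\ge(1-\vartheta)\Big(\frac{1+\vartheta}2\Big)^{2C}.
\]
Equation~(\ref{eq:stam}) and the bound $\log\frac{1+\vartheta}2\ge-(1-\vartheta)$ finish the proof. The drift of $R$ also satisfies Eq.~(\ref{eq:bprime}), so both arguments apply to $\rho$. \qed

\section{Bounding deviations from the noiseless trajectory}\label{app:B}

Here we prove Lemma~\ref{lem:weak}. Since $n(1+a)=2a+\frac52$, Eq.~(\ref{eq:neg}) gives
\begin{equation}\label{eq:crude}
\sup_{r\ge1}\E U_r^{-q}\le C_q\quad\big(0\le q<2a+\tfrac52\big),\qquad
\int_0^1\E U_r^{-q}\,dr\le C_q\quad(0\le q<2a+2).
\end{equation}

\emph{Part (a).} Fix $p_1\in(p,2a+\frac52)$, and define $q$ by $1/q+1/p_1=1/p$. The generator of Eq.~(\ref{eq:U}) maps $f(U)=(M+U)^{-q}$ to
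\[
-q(M+U)^{-q-1}\Big[1+2\tau U+\kappa^2U^{-1-2a}\Big(\frac34-\frac{(q+1)U}{2(M+U)}\Big)\Big].
\]
The last term in the square bracket is positive for $U\le M/(q+1)$. Since $1+2a>0$, we can fix $M\ge1$ so large that this term is at least $-\frac14$ for all other $U$. Take $\tau_0=1/(8M)$. The bracket is then at least $\frac12+2\tau(M+U)$, and the whole expression is at most the bounded function $-\frac q2f^{1+1/q}-2\tau qf$.

By Jensen's inequality, the continuous function $w(r)=(\E f(U_r))^{-1/q}$ has lower right derivative at least $\frac12+2\tau w$. Hence $w\ge u/2$. For $r\ge1$, H\"older's inequality and Eq.~(\ref{eq:crude}) give
\[
\|U_r^{-1}\|_p\le\|(M+U_r)^{-1}\|_q\,\|1+M/U_r\|_{p_1}\le C/u(r).
\]
For the first moment, Eqs.~(\ref{eq:U}) and (\ref{eq:crude}) give
\begin{equation}\label{eq:first}
e^{-2\tau r}\E U_r\le\E U_0+\bar u(r)+C\int_0^re^{-2\tau r'}\E U_{r'}^{-1-2a}\,dr'\le C\big(1+\bar u(r)\big).
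\end{equation}
Dividing by $\bar u(r)\ge c$ proves (a).

\emph{Part (b).} We have $\int_0^1\E U_r^{-2a}dr\le C$, by Eq.~(\ref{eq:crude}) if $a\ge0$ and by Eq.~(\ref{eq:first}) if $a<0$. Together with Eqs.~(\ref{eq:Z}) and (\ref{eq:crude}), this gives $\E|Z_1|\le C$. By (a), the martingale part of $Z_{r_2}-Z_{r_1}$ has variance at most $CQ(r_1,r_2)$. The drift part is positive, with mean at most $C\int_{r_1}^{r_2}A^{-1}u^{-1-a}dr$. It remains to show that
\begin{equation}\label{eq:drift}
\int_{r_1}^{r_2}A^{-1}u^{-1-a}\,dr\le C\ell(r_1)^{-1/2-a}Q(r_1,r_2)^{1/2}.
\end{equation}
If $\tau\ge0$, then $u\ge r$, and this is the Cauchy--Schwarz inequality. If $\tau<0$, the same argument covers the part of the interval with $r\le1/|\tau|$, where $u\ge cr$. On the remaining interval $S$, the function $u$ is comparable to $1/|\tau|$. Direct integration shows that
\[
\Big(\int_Se^{2|\tau|r}dr\Big)^2\le\frac1{|\tau|}\int_Se^{4|\tau|r}dr .
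\]
So $S$ contributes at most $C|\tau|^{1/2+a}Q(r_1,r_2)^{1/2}$, which proves Eq.~(\ref{eq:drift}).

\emph{Part (c).} Let $m=\max\{0,-2a\}<1$. Then
\[
Q(1,r)\le C\int_1^re^{-4\tau r'}u(r')^m\,dr'\le C\bar u(r)\sup_{r'\le r}e^{-2\tau r'}u(r')^m .
\]
The supremum equals $\bar u(r)u(r)^{m-1}$ if $\tau\le0$, and it is at most $\bar u(r)^m$ if $\tau\ge0$. In both cases $Q(1,r)\le C\bar u(r)^2\ell(r)^{m-1}$. Since $V_r-1=\kappa Z_r/\bar u(r)$, part (b) gives (c).

\emph{Part (d).} Let $\eta=1-1/p\in(0,1)$. We have $|V^{-1}-1|\le|V-1|^\eta(1+V^{-1})$, so H\"older's inequality gives
\[
\E|V_r^{-1}-1|\le(\E|V_r-1|)^\eta\,\|1+V_r^{-1}\|_p .
\]
Also $\E Y_r^{-2}\le Cu(r)^{-2-2a}$ by (a), since $2+2a<p$. After decreasing $\epsilon$, Eq.~(\ref{eq:Q}) gives $\E|\Lambda_r|\le C\ell(r)^{-\epsilon}/u(r)$. Finally, $u\ge cr$ for $r\le1/|\tau|$. For larger $r$, we have $u\ge c/|\tau|$ if $\tau<0$, and $u\ge\tau r^2$ if $\tau>0$. These three bounds give (d). \qed

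\section{Calculating the entropy of the frozen fluctuation}\label{app:C}

Here we prove Lemma~\ref{lem:W}. A superscript $0$ marks quantities at $\tau=0$. Recall that $a>\frac12$.

By Lemma~\ref{lem:weak}, the integrated drift in Eq.~(\ref{eq:Z}) at $\tau=0$ is increasing with bounded mean, and the martingale is bounded in $L^2$. Thus $Z^0_r\to W$ almost surely and in $L^1$. For fixed $r$, continuous dependence of Eq.~(\ref{eq:Y}) on $\mu$ gives $Z_r\to Z_r^0$ and $\Lambda_r\to\Lambda_r^0$ almost surely as $\tau\to0$. For $1\le r\le L$, Lemma~\ref{lem:weak}(b) gives $\E|Z_L-Z_r|\le Cr^{1/2-a}$. Hence $Z_L$ is bounded in $L^1$ and converges to $W$ in probability.

Next use Lemma~\ref{lem:xi} on $[1,T]$, $T>2$, with $\phi=\mathbf 1_{[1,2]}$. The pair $(\xi,\omega)$ then depends on neither $T$ nor $\tau$. Equation~(\ref{eq:der}) becomes
\begin{equation}\label{eq:DZ}
\partial_\xi Z_T=V_T^{-a}\int_1^2A(r)^{-1}e^{\int_r^T\Lambda}\,dr,\qquad
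h(Z_T|\omega)=\tfrac12\log(2\pi e)+\E\log\partial_\xi Z_T .
\end{equation}

We first let $T\to\infty$ at $\tau=0$. Fix a typical $\omega$. Then $U_r^0-r$ converges for almost every $\xi$. Every compact interval lies between two such values of $\xi$, and the solutions are ordered. So, uniformly for $\xi$ in the interval and $r\ge1$, the difference $U_r^0-r$ is bounded and $U^0_r/r$ is bounded away from zero. Consequently $V_r^0\to1$ and $\Lambda_r^0=O(r^{-2})$, uniformly on the interval. The derivatives in Eq.~(\ref{eq:DZ}) therefore converge locally uniformly in $\xi$. It follows that $W$ is continuously differentiable in $\xi$, with
\[
\partial_\xi W=\int_1^2r^{-a}e^{\int_r^\infty\Lambda^0}\,dr>0,\qquad
h(W|\omega)=\tfrac12\log(2\pi e)+\E\log\partial_\xi W .
\]
The last expectation is finite by Lemma~\ref{lem:weak}(d). Since $h(W)\ge h(W|\omega)$ and $\E|W|<\infty$, the entropy $h(W)$ is finite.

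Finally, take a critical sequence with $Q(L,T)\to0$. By Lemma~\ref{lem:weak}(b), $Z_T$ is bounded in $L^1$ and $Z_T\to W$ in probability. If $\tau<0$ and $T>2/|\tau|$, then
\[
Q(L,T)\ge Q(T-|\tau|^{-1},T)\ge c|\tau|^{2a-1}e^{4|\tau|T}.
\]
Thus $T=O(|\tau|^{-1}\log|\tau|^{-1})$ whenever $\tau<0$, and in all cases $T\tau_-^{1+\epsilon}\to0$. Comparing the two derivatives, we have
\[
\E\Big|\log\frac{\partial_\xi Z_T}{\partial_\xi W}\Big|\le a\,\E|\log V_T|+\sup_{1\le r\le2}\Big|\log\frac{A(r)}{r^a}\Big|+\int_1^\infty\E\big|\Lambda_r\mathbf 1_{r\le T}-\Lambda_r^0\big|\,dr .
\]
The first term tends to zero by Eq.~(\ref{eq:V}), and the second because $\tau\to0$. Split the integral at a fixed $r_0$. By Lemma~\ref{lem:weak}(d), the part beyond $r_0$ is at most $Cr_0^{-\epsilon}+o(1)$. For fixed $r$, the variables $\Lambda_r$ are uniformly integrable by Lemma~\ref{lem:weak}(a), because $p>2+2a$. So $\E|\Lambda_r-\Lambda_r^0|\to0$, and the part up to $r_0$ tends to zero by bounded convergence.

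Letting $r_0\to\infty$, we obtain $h(Z_T|\omega)\to h(W|\omega)$. Lemma~\ref{lem:sc} with $G_k=G=\omega$ now gives $h(Z_T)\to h(W)$. \qed

\end{document}
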